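# Robust Linear Regression: Early-stopping with Feature-dependent Learning Rates Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-stopped gradient-descent (GD) is usually viewed as an approximation of ridge regression, and therefore as a defense against Euclidean attacks. We show that once every feature has its own constant learning rate, early-stopping reproduces explicit regularization *exactly*, and far beyond ridge. For any smooth convex loss, every solution of the Lasso, of the group Lasso or of an $\ell_q$-penalized problem is an iterate of GD on the unpenalized loss, started at zero with stable step-sizes. The proof is topological. It follows that in Gaussian linear regression, early-stopping achieves the optimal adversarial risk under every $\ell_p$ attack and for every covariance matrix. This was previously known for uncorrelated features, up to a constant factor. For an arbitrary attacker's norm, we compute the worst-case sub-optimality exactly. We then treat every family of preconditioners that comes from a matrix algebra, including layer-wise rates and one-sided matrix preconditioners. Such a family is near-optimally robust if and only if the attacker's norm is nearly invariant under the symmetries of the family. In that case one run handles all attack strengths up to a polylogarithmic factor, which cannot in general be replaced by a constant.

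## 1 Introduction

Small perturbations of the input can ruin the predictions of a trained model (Szegedy et al., 2014). The standard remedy, adversarial training (Madry et al., 2018), changes the objective. One would like to know how much robustness can be obtained by keeping the ordinary objective and tuning only the learning rates and the stopping time.

Scetbon and Dohmatob (2023) studied this question in linear regression. They introduced GD+, which is gradient-descent with a constant preconditioner, and proved three guarantees for it.

* Against Euclidean and Mahalanobis attacks, early-stopped GD+ is optimal up to a factor $1.6862$.
* Against a general norm, this factor is multiplied by a squared condition number. For $\ell_\infty$ attacks in dimension $d$, the resulting bound is at least $1.6862\,d$.
* Against $\ell_p$ attacks, feature-dependent learning rates tuned to the problem are optimal up to a factor $1.1124$, provided the features are uncorrelated.

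In the last case the dynamics decouple, so each rate solves a scalar equation. With correlated features, changing one rate changes the trajectory of every weight, and weights can overshoot or change sign. For the general case, those authors turned to an explicitly regularized two-stage estimator.

We show that explicit regularization is not needed for these attacks, and we determine exactly when it is needed.

### 1.1 Summary of main contributions

– **Early-stopping reproduces regularization exactly.** Take any smooth convex loss, and any point at which the loss pulls each nonzero weight away from zero. Theorem 3.1 shows that this point is an iterate of GD with suitable feature-dependent rates, and gives a sharp bound on the number of steps.

– **The exact price of feature-dependent rates.** Theorem 4.1 computes, for every attacker's norm, the worst-case ratio between the adversarial risk of early-stopping and the optimal one. It equals the largest squared norm of a coordinate projection. In particular, it is $1$ for all $\ell_p$ norms.

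– **A symmetry principle for GD+.** For preconditioners from any matrix algebra, Theorem 5.1 places this ratio between $\Gamma^2/4$ and $1.174\,\Gamma^2$. Here $\Gamma$ measures how much the symmetries of the algebra distort the attacker's norm.

– **One run for all attack strengths.** Under any $\ell_p$ attack, a single choice of rates gives a path that is optimal up to $O(\log(d\,\mathrm{cond}(\Sigma)))$ at all strengths simultaneously, where $\Sigma$ is the feature covariance (Theorem 5.2). The theorem has a version for every algebra, and Proposition 5.3 shows that an unbounded loss is necessary in that generality.

### 1.2 Related Work

The closest work is Scetbon and Dohmatob (2023), discussed above. Xing et al. (2021) showed that the optimal linear model under Euclidean attacks is a ridge estimator. Dohmatob and Scetbon (2023) and Ribeiro et al. (2023) relate robustness in other norms to explicit penalties.

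Early-stopping has been compared with ridge up to constants or additive errors (Suggala et al., 2018; Ali et al., 2019; Paik et al., 2025). Exact correspondences with ridge are known for least squares if one averages the iterates (Neu and Rosasco, 2018), or uses a separate rate in each eigendirection of the data (Sonthalia et al., 2024). Other penalties are usually approached by changing the algorithm. Mirror descent enjoys risk bounds like those of constrained least squares (Wegel et al., 2025). Forward stagewise regression follows the Lasso path under a monotonicity condition (Efron et al., 2004). To our knowledge, no earlier result identifies the Lasso solution for a general design with an iterate of GD with constant rates.

We use several known ideas. The representation of $\ell_q$ penalties by reweighted quadratic ones (Grandvalet, 1998; Micchelli and Pontil, 2005) underlies Proposition 6.1. Xie et al. (2025) used matrix algebras to describe structured preconditioners in adaptive optimization. Our fixed-point argument in Appendix C follows the classical proof of existence of market equilibria (Debreu, 1956). Lower bounds derived from the invariances of a learning algorithm appear in Ng (2004).

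### 1.3 Outline of Manuscript

Section 2 fixes the setting. Section 3 states the representation theorem for convex losses, and Section 4 applies it to adversarial risk. Section 5 treats structured preconditioners. Section 6 gives explicit rates and consequences for finite samples. All proofs are in the supplementary material.

## 2 Preliminaries

**Notations.** The attacker's norm is $\|\cdot\|$ and its dual is $\|\cdot\|_\star$. For $\ell_p$ attacks, $q$ is defined by $1/p+1/q=1$. A norm is *absolute* if it is unchanged by flipping signs of coordinates.

For a matrix $T$, we write $\|T\|:=\max_{\|x\|\le1}\|Tx\|$. This is also the operator norm of $T^\top$ for $\|\cdot\|_\star$. For a positive semidefinite matrix $S$, we set $\|w\|_S:=\sqrt{w^\top Sw}$. The projection onto the coordinates in $J\subseteq[d]$ is $P_J$. Finally,
$$
\mathrm{Box}(u):=\{(s_1u_1,\dots,s_du_d)\mid s\in[0,1]^d\}.
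$$
We use the absolute constants $c_0:=\sqrt{2/\pi}$ and $\theta:=13/12$, so that $\theta^2<1.174$.

### 2.1 Problem Setup

The features are $x\sim N(0,\Sigma)$ with $\Sigma$ positive-definite, and the generative model is $w_0\ne0$. The ordinary risk of a linear model $w$ is $a(w)^2$, where
$$
a(w):=\|w-w_0\|_\Sigma .
$$
Given a positive-definite preconditioner $D$, GD+ is the flow $\dot w=-D\Sigma(w-w_0)$ started at $0$. Its solution is
$$
w^D(t)=(I-e^{-tD\Sigma})w_0. \tag{1}
$$
This is the predictor obtained by running GD on the transformed features $Mx$, with $D=M^\top M$. Diagonal matrices $D$ correspond to feature-dependent learning rates.

### 2.2 Adversarial Robustness Risk

The adversarial risk at strength $r>0$ is
$$
E(w,r):=\mathbb E\sup_{\|\delta\|\le r}\big((x+\delta)^\top w-x^\top w_0\big)^2 .
$$
The supremum equals $(|x^\top(w-w_0)|+r\|w\|_\star)^2$. As in Scetbon and Dohmatob (2023), taking expectations gives
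$$
E(w,r)=a(w)^2+r^2\|w\|_\star^2+2c_0\,r\,a(w)\|w\|_\star. \tag{2}
$$
We write $E_{opt}(r):=\min_wE(w,r)$, which is positive.

**Definition 2.1.** The *price* of a family $\mathcal D$ of positive-definite matrices, for the given attacker's norm, is
$$
\mathrm{Price}(\mathcal D):=\sup_{\Sigma,\,w_0,\,r}\ \inf_{D\in\mathcal D,\ t\ge0}\frac{E(w^D(t),r)}{E_{opt}(r)} .
$$

The preconditioner is tuned to the problem, as in the $\ell_p$ result of Scetbon and Dohmatob (2023). The restriction to a family is essential. An unrestricted $D$ could be nearly of rank one and point straight at the optimal model.

## 3 Gradient-Descent with Feature-dependent Learning Rates

In this section, $F:\mathbb R^d\to\mathbb R$ is any convex function whose gradient is $L$-Lipschitz for the Euclidean norm. It may be an empirical or a population loss, and it need not be strongly convex. Given rates $\eta\in[0,1/L]^d$, consider
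$$
w^\eta_0=0,\qquad w^\eta_{k+1}=w^\eta_k-\mathrm{diag}(\eta)\nabla F(w^\eta_k). \tag{3}
$$
The following is our main result.

**Theorem 3.1.** *Let $w^*\in\mathbb R^d$ and $\gamma>0$ satisfy*
$$
\mathrm{sign}(w^*_j)\,\partial_jF(w^*)\le-\gamma\quad\text{whenever }w_j^*\ne0, \tag{4}
$$
*and set $\Delta:=F(0)-F(w^*)$. Then, for every integer $K>L\Delta/\gamma^2$, there exists $\eta\in[0,1/L]^d$ such that*
$$
w_K^\eta=w^* .
$$
*There also exists $\eta\in[0,\Delta/\gamma^2]^d$ such that the flow $\dot w=-\mathrm{diag}(\eta)\nabla F(w)$, started at $0$, is at $w^*$ at time $1$.*

Condition (4) is what first-order optimality gives for most penalties. A minimizer of $F+\lambda\|\cdot\|_1$ satisfies it with $\gamma=\lambda$. It also holds, for some $\gamma>0$, at the solutions of ridge, the elastic net and the group Lasso, and at every local minimizer of $F+\lambda\sum_j|w_j|^q$ with $0<q<\infty$.

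The bound on $K$ is sharp. If $d=1$ and $F(w)=-\gamma w$, then reaching $w^*>0$ with a rate of at most $1/L$ takes at least $Lw^*/\gamma=L\Delta/\gamma^2$ steps.

The proof never solves the dynamics. It examines the map $\eta\mapsto w_K^\eta$ only on the boundary of the cube $[0,1/L]^d$. If $\eta_j=0$, the $j$th weight does not move. If $\eta_j=1/L$, the $j$th partial derivative must have become small. Either way the target is missed, and this remains true as the loss is deformed into a linear one. Invariance of the Brouwer degree then forces a solution inside the cube.

A comparison with arbitrary models follows.

**Corollary 3.2.** *Suppose that $F$ is also bounded below. For every $u\in\mathbb R^d$ and $K\ge1$, there exists $\eta\in[0,1/L]^d$ such that*
$$
w_K^\eta\in\mathrm{Box}(u),\qquad F(w_K^\eta)\le F(u)+\|u\|_1\sqrt{\frac{L\,(F(0)-\inf F)}{K}} .
$$
*Likewise, for every $\varepsilon>0$, some flow with nonnegative rates passes through a point of $\mathrm{Box}(u)$ at which $F\le F(u)+\varepsilon$.*

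Thus early-stopping matches the loss of any model without exceeding any of its weights in magnitude. In particular, let $R$ be any penalty, convex or not, that does not increase when weights are shrunk towards zero. Then the infimum of $F+R$ over the iterates (3) equals its infimum over $\mathbb R^d$.

## 4 Exact Optimality and Its Limits

We return to the setting of Section 2. Let $\mathcal D_{\rm diag}$ be the family of positive diagonal matrices.

**Theorem 4.1.** *For every attacker's norm,*
$$
\mathrm{Price}(\mathcal D_{\rm diag})=\max_{J\subseteq[d]}\|P_J\|^2 .
$$
*In particular, for every absolute norm and all $\Sigma$, $w_0$ and $r$,*
$$
\inf_{D\in\mathcal D_{\rm diag},\ t\ge0}E(w^D(t),r)=E_{opt}(r).
$$
*For $\ell_p$ attacks with $p\in(1,\infty]$, every optimally robust model other than $w_0$ is reached in finitely many steps by (3), applied to $F=a^2/2$ with suitable rates.*

Correlations between features therefore cost nothing. The only obstruction lies in the attacker's norm. Feature-dependent rates are exactly optimal on all problems if and only if an admissible perturbation stays admissible when some of its coordinates are erased.

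## 5 Structured Preconditioners: A Symmetry Principle

### 5.1 Robustness Under General Attacks

Let $\mathcal A$ be an algebra of real $d\times d$ matrices that contains $I$ and is closed under transposition. Let $\mathcal D_{\mathcal A}$ be the set of its positive-definite elements. Its *symmetry group* $\mathcal G$ consists of the orthogonal matrices that commute with every element of $\mathcal A$. Define
$$
\Gamma:=\max_{U\in\mathcal G}\|U\|\ge1 .
$$
We have $\Gamma=1$ exactly when the attacker's norm is $\mathcal G$-invariant.

**Theorem 5.1.** *For every such algebra and every attacker's norm,*
$$
\tfrac14\Gamma^2\le\mathrm{Price}(\mathcal D_{\mathcal A})\le\theta^2\Gamma^2 .
$$

The table lists the main examples. In the last row, the weights form a matrix $W$.

| Preconditioner | Symmetry group | Attacks with $\Gamma=1$ |
|---|---|---|
| One rate | $O(d)$ | Euclidean |
| One rate per layer | $O(d_1)\times\dots\times O(d_k)$ | Absolute norms of the layers' Euclidean norms |
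| One rate per feature | Sign flips | Absolute norms |
| $W\mapsto DW$ | $W\mapsto WU$, with $U$ orthogonal | Right-invariant norms, including all Schatten norms |

In the first row, $\Gamma$ is the condition number in the general upper bound of Scetbon and Dohmatob (2023), taken at $M=I$.

### 5.2 One Run for All Attack Strengths

So far the preconditioner may depend on $r$. We now ask for one path that serves every $r$. Define
$$
\sigma_+:=\max_{w\ne0}\frac{\|w\|_\Sigma}{\|w\|_\star},\qquad
\sigma_-:=\min_{w\ne0}\frac{\|w\|_\Sigma}{\|w\|_\star},\qquad
m:=1+\Big\lfloor\log_2\frac{\sigma_+}{\sigma_-}\Big\rfloor .
$$

**Theorem 5.2.** *For all $\Sigma$ and $w_0$, there exists $D\in\mathcal D_{\mathcal A}$ such that*
$$
\inf_{t\ge0}E(w^D(t),r)\le2.4\,\Gamma^2m^2\,E_{opt}(r)\qquad\text{for all }r>0 .
$$
*For feature-dependent rates and $\ell_p$ attacks, with any $p\in[1,\infty]$, the factor improves to $2.4\,m$.*

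For $\ell_p$ attacks, $\sigma_+/\sigma_-\le\sqrt{d\,\mathrm{cond}(\Sigma)}$, which gives the logarithmic bound announced in the introduction. In general, the dependence on $m$ cannot be removed.

**Proposition 5.3.** *For every $N\ge2$, there is a problem with $N$ layers, one rate per layer, $\Gamma=1$ and $m=O(N\log N)$, in which every $D\in\mathcal D_{\mathcal A}$ satisfies*
$$
\sup_{r>0}\ \inf_{t\ge0}\frac{E(w^D(t),r)}{E_{opt}(r)}\ge\frac{N-1}{150}.
$$

## 6 Explicit Rates and Finite Samples

### 6.1 Explicit Rates for $\ell_p$-norm Attacks

The rates above come from topological arguments. For $p>2$, which includes $\ell_\infty$ attacks, a slightly weaker guarantee holds with rates in closed form.

**Proposition 6.1.** *Let $p\in(2,\infty]$ and $\varepsilon>0$, and let $u_1,\dots,u_m$ be any nonzero vectors. Let $D$ be diagonal with*
$$
D_{jj}=\varepsilon+\sum_{k=1}^m\Big(\frac{|u_{k,j}|}{\|u_k\|_q}\Big)^{2-q}.
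$$
*Then $\inf_{t\ge0}E(w^D(t),r)\le\theta^2(m+\varepsilon d)\,E(u_k,r)$ for all $k$ and $r$.*

For example, under $\ell_\infty$ attacks one can take rates proportional to the magnitudes of the weights of a pilot model. This loses at most a factor $1.174$ against the pilot.

### 6.2 Adversarial Training on Arbitrary Data

Theorem 3.1 is deterministic, so it applies to any dataset $(x_i,y_i)_{i\le n}$, including when $d>n$.

**Proposition 6.2.** *Fix $r>0$.*

*(a) Classification. Let $y_i\in\{\pm1\}$ and let the attacker's norm be absolute. Let $\ell\ge0$ be convex and non-increasing with Lipschitz derivative, such as the logistic loss. Consider the iterates (3) for the unperturbed losses $F_b(w)=\frac1n\sum_i\ell(y_ix_i^\top w-b)$, with $b\ge0$. Then*
$$
\frac1n\sum_i\sup_{\|\delta\|\le r}\ell\big(y_i(x_i+\delta)^\top w\big)
$$
*has the same infimum over these iterates as over $\mathbb R^d$.*

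*(b) Regression. Consider the iterates of vanilla GD, started at $0$ with unit step, on the weighted losses $\frac12\sum_i\eta_i(x_i^\top w-y_i)^2$, with $\eta_i\ge0$. Then*
$$
\frac1n\sum_i\sup_{\|\delta\|_2\le r}\big((x_i+\delta)^\top w-y_i\big)^2
$$
*has the same infimum over these iterates as over $\mathbb R^d$.*

## 7 Concluding Remarks

With one learning rate per feature, early-stopping can express every penalty that favors smaller weights. It is therefore exactly as robust as the best linear model against every absolute norm. For other structured families, robustness is governed by whether the attack shares the symmetries of the optimizer.

These results describe what tuning can achieve, and the rates depend on the labels. We do not know whether the exact rates of Theorem 3.1 can be computed in polynomial time. We also do not know whether the logarithm in Theorem 5.2 is necessary for feature-dependent rates under $\ell_p$ attacks.

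---

# Supplementary Material

## A Proofs of the Results of Section 3

We use two standard facts.

**Co-coercivity** (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex with $L$-Lipschitz gradient, then for all $w,w'$,
$$
(\nabla F(w)-\nabla F(w'))^\top(w-w')\ge L^{-1}\|\nabla F(w)-\nabla F(w')\|_2^2 .
$$

**Homotopy invariance of the degree** (Deimling, 1985, Chapter 1). Let $Q\subset\mathbb R^d$ be bounded and open, and let $(s,\eta)\mapsto\Phi_s(\eta)\in\mathbb R^d$ be continuous on $[0,1]\times\overline Q$. Suppose that $z\notin\Phi_s(\partial Q)$ for all $s$. If $\Phi_0$ is an invertible linear map and $z\in\Phi_0(Q)$, then $z\in\Phi_1(Q)$.

### A.1 Proof of Theorem 3.1: Exact Representation by Early-stopping

**Lemma A.1.** *Let $\eta\in[0,1/L]^d$ and $D=\mathrm{diag}(\eta)$. The iterates (3) satisfy*
$$
K\|\nabla F(w_K^\eta)\|_D^2\le F(0)-F(w_K^\eta).
$$

*Proof.* Write $g_k=\nabla F(w_k^\eta)$, so that $w_k^\eta-w_{k+1}^\eta=Dg_k$. Co-coercivity and $D\preceq I/L$ give
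$$
(g_k-g_{k+1})^\top Dg_k\ge\|g_k-g_{k+1}\|_D^2 .
$$
This rearranges to $g_{k+1}^\top Dg_k\ge\|g_{k+1}\|_D^2$. By Cauchy–Schwarz, the sequence $\|g_k\|_D$ is therefore non-increasing. By convexity, for $k<K$,
$$
F(w_k^\eta)-F(w_{k+1}^\eta)\ge g_{k+1}^\top Dg_k\ge\|g_{k+1}\|_D^2\ge\|g_K\|_D^2 .
$$
Summing over $k$ proves the lemma. ∎

*Proof of Theorem 3.1.* If $w^*=0$, take $\eta=0$. Otherwise, set $\eta_j=0$ outside the support of $w^*$ and restrict $F$ to the remaining coordinates. We may thus assume that every $w_j^*$ is nonzero.

Let $g=\nabla F(w^*)$. By (4), $|g_j|\ge\gamma$ and $g_jw_j^*<0$ for all $j$. By convexity,
$$
\Delta\ge-g^\top w^*=\sum_j|g_jw_j^*|. \tag{5}
$$

**Step 1: Deforming the loss.** For $s\in[0,1]$, define
$$
F_s(w):=sF(w)+(1-s)\big(F(w^*)+g^\top(w-w^*)\big).
$$
Each $F_s$ is convex with $L$-Lipschitz gradient. Moreover $\nabla F_s(w^*)=g$, and $F_s(0)-F_s(w^*)\le\Delta$ by (5).

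Let $Q=(0,1/L)^d$. For $\eta\in\overline Q$, let $\Phi_s(\eta)$ be the $K$th iterate of (3) for the loss $F_s$. This is continuous in $(s,\eta)$.

**Step 2: The boundary misses the target.** Suppose that $\Phi_s(\eta)=w^*$ with $\eta\in\overline Q$. A coordinate with rate zero stays at zero, so $\eta_j>0$ for all $j$. Lemma A.1, applied to $F_s$, gives
$$
K\eta_j\gamma^2\le K\sum_i\eta_ig_i^2\le\Delta . \tag{6}
$$
Since $K>L\Delta/\gamma^2$, we get $\eta_j<1/L$ for all $j$. Hence $w^*\notin\Phi_s(\partial Q)$.

**Step 3: The linear loss.** The gradient of $F_0$ is constant, so $\Phi_0(\eta)=-K\,\mathrm{diag}(g)\,\eta$. This linear map is invertible. The preimage of $w^*$ has coordinates $\eta_j^0=-w_j^*/(Kg_j)$, and by (5),
$$
0<\eta_j^0=\frac{|g_jw_j^*|}{Kg_j^2}\le\frac{\Delta}{K\gamma^2}<\frac1L .
$$
Thus $w^*\in\Phi_0(Q)$. Homotopy invariance yields $w^*\in\Phi_1(Q)$, which is the first claim.

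**Step 4: Continuous time.** For each large $K$, let $\eta^{(K)}$ be the rates just obtained. By (6), $K\eta^{(K)}\in[0,\Delta/\gamma^2]^d$, so a subsequence converges to some $\eta$ in this cube. The recursion (3) is the Euler scheme with step $1/K$ for the vector field $-\mathrm{diag}(K\eta^{(K)})\nabla F$. Along the subsequence, these fields are uniformly Lipschitz and converge locally uniformly. The $K$th iterates therefore converge to the position at time $1$ of the flow with rates $\eta$. All of these iterates equal $w^*$. ∎

### A.2 Proof of Corollary 3.2: Comparison with an Arbitrary Model

For $\gamma>0$, let $w^*$ minimize $F+\gamma\|\cdot\|_1$ over $\mathrm{Box}(u)$. Then $F(w^*)\le F(u)+\gamma\|u\|_1$.

If $w_j^*\ne0$, moving this coordinate towards zero is feasible. The corresponding directional derivative, $-\mathrm{sign}(w_j^*)\partial_jF(w^*)-\gamma$, is therefore nonnegative. This is (4). For small $\gamma$, Theorem 3.1 gives the claim about flows.

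In discrete time, Theorem 3.1 applies whenever $\gamma>\gamma_0:=\sqrt{L(F(0)-\inf F)/K}$. Let $\gamma\downarrow\gamma_0$, and use compactness of $[0,1/L]^d$ and continuity of $\eta\mapsto w_K^\eta$. ∎

## B Proof of the Result of Section 4

### B.1 A Lower Bound from Symmetry

**Lemma B.1.** *If an orthogonal matrix $U$ commutes with every $D\in\mathcal D$, then*
$$
\mathrm{Price}(\mathcal D)\ge\|(I+U)/2\|^2 .
$$

*Proof.* Let $\tau=\|(I+U)/2\|$, which we may assume positive. Choose $b$ with $\|b\|=1$ such that $z:=(I+U)b/2$ has $\|z\|=\tau$. For $\varepsilon>0$, consider the problem
$$
\Sigma=zz^\top+\varepsilon I,\qquad w_0=z/\|z\|_2^2 .
$$
Fix $D\in\mathcal D$. The subspace $V=\mathrm{span}\{D^kz\mid k\ge0\}$ contains $w_0$ and is invariant under $D$ and $\Sigma$. By (1), it contains the whole path. The matrix $D^k(U-U^\top)$ is antisymmetric, so
$$
(b-z)^\top D^kz=\tfrac14b^\top(I-U^\top)D^k(I+U)b=\tfrac14b^\top D^k(U-U^\top)b=0 .
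$$
Every $w$ on the path therefore satisfies $z^\top w=b^\top w\le\|w\|_\star$. Also $a(w)\ge z^\top(w_0-w)=1-z^\top w$. Hence $a(w)+\|w\|_\star\ge1$, and Cauchy–Schwarz gives
$$
E(w,r)\ge a(w)^2+r^2\|w\|_\star^2\ge\frac{r^2}{1+r^2}.
$$
This bound is uniform in $D$, $t$ and $\varepsilon$.

Now choose $u$ with $z^\top u=1$ and $\|u\|_\star=1/\tau$. Then $a(u)=\sqrt\varepsilon\,\|u-w_0\|_2$, so $E(u,r)\to r^2/\tau^2$ as $\varepsilon\to0$. The price is thus at least $\tau^2/(1+r^2)$. Let $r\to0$. ∎

### B.2 Proof of Theorem 4.1: The Price of Feature-dependent Rates

Let $\Pi=\max_J\|P_J\|\ge1$. Lemma B.1 with $U=2P_J-I$ shows that the price is at least $\Pi^2$.

For the upper bound, let $u$ minimize $E(\cdot,r)$. A diagonal matrix with entries in $[0,1]$ is a convex combination of the symmetric matrices $P_J$. Hence $\|w\|_\star\le\Pi\|u\|_\star$ on $\mathrm{Box}(u)$.

Apply Corollary 3.2 to $F=a^2/2$. It gives a flow with nonnegative rates through a point $w\in\mathrm{Box}(u)$ with $a(w)^2\le a(u)^2+2\varepsilon$. Since (1) is continuous in $D$, this point is a limit of points reached with positive rates. Letting $\varepsilon\to0$ in (2), we obtain
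$$
\inf_{D\in\mathcal D_{\rm diag},\,t\ge0}E(w^D(t),r)\le\Pi^2E_{opt}(r).
$$
For an absolute norm, $P_J$ is the average of the isometries $I$ and $2P_J-I$. Thus $\Pi=1$.

Finally, let $q<\infty$ and $u\ne w_0$. Since $a(u)>0$, the right side of (2) has strictly positive partial derivatives in $a$ and in $\|w\|_\star$ at $u$. If $u_j\ne0$, the partial derivative $\partial_j\|u\|_q$ exists, is nonzero, and has the sign of $u_j$. The equation $\partial_jE(u,r)=0$ then forces $\mathrm{sign}(u_j)\partial_jF(u)<0$. So (4) holds for some $\gamma>0$, and Theorem 3.1 applies. ∎

## C Proofs of the Results of Section 5

### C.1 Early-stopping in the Geometry of the Preconditioner

Let $\phi(s)=(1-e^{-s})/s$ for $s>0$.

**Lemma C.1.** *For all $s>0$, we have $(3e^{-s}-2\phi(s))^2\le\phi(s)$.*

*Proof.* Since $e^{-s}\le\phi\le1$, we have $3e^{-s}-2\phi\le\phi\le\sqrt\phi$. It remains to show that $2\phi-\sqrt\phi\le3e^{-s}$.

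If $\phi\le1/4$, the left side is nonpositive. Otherwise $s<4$, and concavity on $[1/4,1]$ gives $\sqrt\phi\ge(2\phi+1)/3$. It then suffices that $4\phi-1\le9e^{-s}$, which is equivalent to $(4-s)e^s\le4+9s$. Indeed,
$$
(4-s)e^s=\sum_{k\ge0}\frac{(4-k)s^k}{k!}\le4+s\Big(3+s+\frac{s^2}6-\frac{s^4}{120}\Big)\le4+s\Big(7+\frac56\Big).\qquad∎
$$

For positive-definite $D$, the function $t\mapsto a(w^D(t))$ decreases strictly to $0$, and it is jointly continuous in $(D,t)$. Given $u\ne w_0$, let $w[D,u]$ be the first point of the path at which $a\le\theta a(u)$. By the preceding properties, it exists and depends continuously on $D$.

**Lemma C.2.** *We have $\|w[D,u]\|_{D^{-1}}\le\theta\|u\|_{D^{-1}}$.*

*Proof.* The substitution $w\to D^{-1/2}w$, $\Sigma\to D^{1/2}\Sigma D^{1/2}$ reduces the claim to $D=I$. Write $w=w[I,u]$ and let $t$ be the stopping time. If $t=0$, then $w=0$ and there is nothing to prove. Otherwise $a(w)=\theta a(u)$. Set
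$$
S=t\Sigma,\qquad y=S^{1/2}w_0,\qquad \rho=e^{-S}y,\qquad v=\phi(S)y .
$$
Then $w=S^{1/2}v$ and $\rho=S^{1/2}(w_0-w)$. In particular, $\|\rho\|_2=\theta\sqrt t\,a(u)$. Decomposing $y$ in two ways gives
$$
v^\top y=v^\top\rho+\|w\|_2^2, \tag{7}
$$
$$
v^\top y=v^\top S^{1/2}(w_0-u)+w^\top u\le\theta^{-1}\|v\|_2\|\rho\|_2+\|w\|_2\|u\|_2. \tag{8}
$$
By Lemma C.1, applied in an eigenbasis of $S$,
$$
12\big(\|v\|_2\|\rho\|_2-v^\top\rho\big)\le\|3\rho-2v\|_2^2\le v^\top y .
$$
Combining this with (7) and then (8), we get
$$
\|v\|_2\|\rho\|_2+\|w\|_2^2\le\theta\,v^\top y\le\|v\|_2\|\rho\|_2+\theta\|w\|_2\|u\|_2 .\qquad∎
$$

### C.2 Choosing the Preconditioner by a Fixed Point

Lemma C.2 controls one quadratic form of the output, namely the one defined by the preconditioner. We now find preconditioners for which all the quadratic forms of $\mathcal A$ are controlled at once. Let $\mathcal A'$ be the algebra of matrices that commute with $\mathcal A$. It contains $I$ and is closed under transposition.

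**Lemma C.3.** *If $H\in\mathcal A'$ is a Euclidean contraction, then $\|Hu\|_\star\le\Gamma\|u\|_\star$ for all $u$.*

*Proof.* The claim holds for $H\in\mathcal G$, because $\mathcal G$ is closed under transposition.

Suppose next that $H$ is invertible. The matrix $|H|=(H^\top H)^{1/2}$, its inverse and its spectral projections $P_i$ are polynomials in $H^\top H$. They therefore belong to $\mathcal A'$, and $H=U|H|$ with $U\in\mathcal G$. Since $|H|=\sum_i\lambda_iP_i$ with $\lambda_i\in[0,1]$, it is a convex combination of the matrices $\sum_i\pm P_i\in\mathcal G$. Thus $H$ is in the convex hull of $\mathcal G$, and the claim holds.

A general $H$ is a limit of invertible contractions of the form $(1-\varepsilon)H+\varepsilon I$. ∎

**Lemma C.4.** *Let $u_1,\dots,u_m$ be different from $0$ and $w_0$. There is a sequence $D_i\in\mathcal D_{\mathcal A}$ such that the limits $\bar w_k=\lim_iw[D_i,u_k]$ exist and satisfy*
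$$
a(\bar w_k)\le\theta a(u_k),\qquad\|\bar w_k\|_\star\le\theta\,\Gamma m\,\|u_k\|_\star .
$$
*If $\mathcal A$ is the diagonal algebra and $\|\cdot\|_\star=\|\cdot\|_q$ with $q\ge2$, then $\Gamma m$ can be replaced by $\sqrt m$.*

*Proof.* Put $\omega_k=1/\|u_k\|_\star$. We use the Frobenius inner product on matrices.

**Step 1: The fixed point.** If $\Lambda\in\mathcal D_{\mathcal A}$, then $\Lambda^{-1}\in\mathcal D_{\mathcal A}$, since it is a polynomial in $\Lambda$. Define
$$
Z(\Lambda):=\sum_k\omega_k^2\Big(w[\Lambda^{-1},u_k]\,w[\Lambda^{-1},u_k]^\top-\theta^2u_ku_k^\top\Big).
$$
This map is continuous, and Lemma C.2 gives $\langle\Lambda,Z(\Lambda)\rangle\le0$.

Let $\mathcal K$ be the compact convex set of positive semidefinite elements of $\mathcal A$ with trace $1$, and fix $\varepsilon>0$. By Brouwer's theorem, the map
$$
\Lambda\mapsto\mathrm{proj}_{\mathcal K}\big(\Lambda+Z(\Lambda+\varepsilon I)\big)
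$$
has a fixed point $\Lambda_\varepsilon\in\mathcal K$. Write $Z_\varepsilon=Z(\Lambda_\varepsilon+\varepsilon I)$. The characterization of the projection gives $\langle\Lambda-\Lambda_\varepsilon,Z_\varepsilon\rangle\le0$ for all $\Lambda\in\mathcal K$. Hence
$$
\langle\Lambda+\varepsilon I,Z_\varepsilon\rangle\le\langle\Lambda_\varepsilon+\varepsilon I,Z_\varepsilon\rangle\le0\qquad\text{for all }\Lambda\in\mathcal K .
$$

Set $D_\varepsilon=(\Lambda_\varepsilon+\varepsilon I)^{-1}$. The points $w[D_\varepsilon,u_k]$ lie in the compact sets $\{a\le\theta a(u_k)\}$. Along some sequence $\varepsilon\to0$, they converge to points $\bar w_k$ of these sets. Taking $\Lambda$ proportional to $A^\top A$ and passing to the limit, we obtain
$$
\sum_k\omega_k^2\|A\bar w_k\|_2^2\le\theta^2\sum_k\omega_k^2\|Au_k\|_2^2\qquad\text{for all }A\in\mathcal A. \tag{9}
$$

**Step 2: From quadratic forms to the dual norm.** Let $\mathcal A$ act on $(\mathbb R^d)^m$ componentwise. The subspace
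$$
V=\{(\omega_1Au_1,\dots,\omega_mAu_m)\mid A\in\mathcal A\}
$$
is invariant. So is $V^\perp$, because $\mathcal A$ is closed under transposition.

Fix $k$. By (9), the rule $(\omega_lAu_l)_l\mapsto\omega_kA\bar w_k/\theta$ defines a linear Euclidean contraction from $V$ to $\mathbb R^d$. Extend it by zero on $V^\perp$. The extension commutes with the action of $\mathcal A$, so its $d\times d$ blocks $H_1,\dots,H_m$ are contractions in $\mathcal A'$. Taking $A=I$ gives
$$
\omega_k\bar w_k=\theta\sum_lH_l(\omega_lu_l).
$$
Lemma C.3 now yields $\omega_k\|\bar w_k\|_\star\le\theta\Gamma m$.

In the diagonal case, (9) with $A=P_{\{j\}}$ gives $\omega_k^2\bar w_{k,j}^2\le\theta^2\sum_l\omega_l^2u_{l,j}^2$ for every $j$. For $q\ge2$, the triangle inequality in $\ell_{q/2}$ then gives $\omega_k^2\|\bar w_k\|_q^2\le\theta^2m$. ∎

### C.3 Proof of Theorem 5.1: The Symmetry Principle

Let $u$ minimize $E(\cdot,r)$. If $u=0$ or $u=w_0$, it is obtained at $t=0$ or as $t\to\infty$, for any $D$. Otherwise, Lemma C.4 with $m=1$, together with (2), gives $E(\bar w_1,r)\le\theta^2\Gamma^2E_{opt}(r)$. This proves the upper bound.

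For $U\in\mathcal G$, write $U=\frac{I+U}2-\frac{I-U}2$. One of these two matrices has norm at least $\|U\|/2$. Lemma B.1, applied to $U$ or to $-U$, gives the lower bound. ∎

### C.4 Proof of Theorem 5.2: One Run for All Attack Strengths

By (2), $2E(u,r)\ge(a(u)+r\|u\|_\star)^2$ for every $u$.

If $r\le\sigma_-$, then $a(u)+r\|u\|_\star\ge r\|w_0\|_\star$, so $E(w_0,r)\le2E_{opt}(r)$. If $r\ge\sigma_+$, then $a(u)+r\|u\|_\star\ge\|w_0\|_\Sigma$, so $E(0,r)\le2E_{opt}(r)$. Every path starts at $0$ and tends to $w_0$, so these strengths are handled by any $D$.

For $k=1,\dots,m$, let $r_k=2^{k-1/2}\sigma_-$ and let $u_k$ minimize $E(\cdot,r_k)$. Any $u_k$ equal to $0$ or $w_0$ is again handled by every path. Apply Lemma C.4 to the others. Since $\theta^2<1.2$, some $D=D_i$ satisfies
$$
\inf_tE(w^D(t),r_k)\le1.2\,C\,E_{opt}(r_k)\qquad\text{for all }k,
$$
with $C=\Gamma^2m^2$.

For feature-dependent rates and $\ell_p$ attacks, we can take $C=m$. When $p\le2$, this follows from the last statement of Lemma C.4. When $p>2$, it follows from Proposition 6.1 with $\varepsilon$ small, whose proof uses only Lemma C.2.

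Every $r\in[\sigma_-,\sigma_+]$ is within a factor $\sqrt2$ of some $r_k$. For $r\le r'$, formula (2) gives
$$
E(w,r)\le E(w,r')\le(r'/r)^2E(w,r).
$$
Passing from $r_k$ to $r$ therefore multiplies the ratio $E/E_{opt}$ by at most $2$. ∎

### C.5 Proof of Proposition 5.3: A Case of Sub-optimality of a Single Run

The weights form an $N\times N$ matrix $W$ whose rows are the layers, and row $j$ has rate $\eta_j>0$. The attacker's norm is the largest Euclidean norm of a row, so $\Gamma=1$. Its dual is the sum of the Euclidean norms of the rows. In terms of the columns $W_l$,
$$
\max_l\|W_l\|_1\le\|W\|_\star\le\sum_l\|W_l\|_1 .
$$

Let $B=3\sqrt N$. Let $z_l\in\mathbb R^N$ have $l$th entry $1$ and all other entries $(N-1)^{-1/2}$. Then $\|z_l\|_2^2=2$ and $\|z_l/2\|_1\le\sqrt N$. Take the columns of the feature matrix to be independent. Column $l$ has covariance and generative model
$$
\Sigma_l=B^{-4l}(z_lz_l^\top+B^{-2}I),\qquad (W_0)_l=B^lz_l/2 .
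$$
Since $\sigma_+/\sigma_-\le\sqrt{N\,\mathrm{cond}(\Sigma)}$, we have $m=O(N\log N)$.

Given the rates, choose $k$ with $\eta_k$ minimal, and set $r=B^{-2k-1}$.

**Step 1: A robust model.** Let $U$ agree with $W_0$ in columns $l<k$, have $k$th column $B^ke_k$, and vanish in the later columns. Then
$$
\|U\|_\star\le B^k+\sqrt N\sum_{l<k}B^l\le2B^k .
$$
Since $z_k^\top(e_k-z_k/2)=0$ and $\|e_k-z_k/2\|_2^2=1/2$,
$$
a(U)^2=\tfrac12B^{-2k-2}+\big(1+\tfrac12B^{-2}\big)\sum_{l>k}B^{-2l}\le2B^{-2k-2}.
$$
Hence $E_{opt}(r)\le(2+\sqrt2)^2B^{-2k-2}\le12B^{-2k-2}$.

**Step 2: The path.** The columns evolve independently. The $k$th column of a point on the path is $B^kv$, where $v=(I-e^{-tD\Sigma_k})z_k/2$ and $D=\mathrm{diag}(\eta)$. The matrix $D\Sigma_k$ is self-adjoint and positive for the inner product defined by $D^{-1}$. Therefore $v^\top D^{-1}(z_k/2-v)\ge0$, which gives
$$
\frac{v_k(v_k-1/2)}{\eta_k}\le\sum_{j\ne k}\frac{v_j(z_{k,j}/2-v_j)}{\eta_j}\le\sum_{j\ne k}\frac{z_{k,j}^2}{16\eta_j}\le\frac1{16\eta_k}.
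$$
It follows that $v_k\le(1+\sqrt2)/4<0.61$. There are two cases.

* If $z_k^\top v\le0.9$, then $a\ge0.1B^{-k}$, so $E\ge0.09\,N\,B^{-2k-2}$.
* Otherwise $\|v\|_1\ge0.29\sqrt{N-1}$, so $E\ge r^2B^{2k}\|v\|_1^2\ge0.08\,(N-1)B^{-2k-2}$.

In both cases, $E/E_{opt}\ge(N-1)/150$. ∎

## D Proofs of the Results of Section 6

### D.1 Proof of Proposition 6.1: Explicit Rates

If $u_k=w_0$, let $t\to\infty$. Otherwise set $w=w[D,u_k]$, so that $a(w)\le\theta a(u_k)$. By the definition of $D$,
$$
\|u_k\|_{D^{-1}}^2\le\|u_k\|_q^{2-q}\sum_j|u_{k,j}|^q=\|u_k\|_q^2 .
$$
Let $s=q/(2-q)\ge1$. By the triangle inequality, the diagonal of $D$ has $\ell_s$-norm at most $m+\varepsilon d$. Hölder's inequality and Lemma C.2 give
$$
\|w\|_q^2\le(m+\varepsilon d)\|w\|_{D^{-1}}^2\le\theta^2(m+\varepsilon d)\|u_k\|_q^2 .
$$
The claim follows from (2). ∎

### D.2 Proof of Proposition 6.2: Adversarial Training on Arbitrary Data

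(a) The adversarial objective at $w$ equals $F_{r\|w\|_\star}(w)$, and $F_b(w)$ is non-decreasing in $b$. Given $u$, set $b=r\|u\|_\star$ and apply Corollary 3.2 to $F_b$. For any $\varepsilon>0$, it gives an iterate $w\in\mathrm{Box}(u)$ with $F_b(w)\le F_b(u)+\varepsilon$. Since the norm is absolute, $\|w\|_\star\le\|u\|_\star$. Hence
$$
F_{r\|w\|_\star}(w)\le F_b(w)\le F_{r\|u\|_\star}(u)+\varepsilon .
$$

(b) The adversarial objective is $\frac1n\sum_i(|x_i^\top w-y_i|+r\|w\|_2)^2$. Given $u$ and $\gamma>0$, let $w^*$ minimize $\frac12\|w\|_2^2$ subject to
$$
|x_i^\top w-y_i|\le|x_i^\top u-y_i|+\gamma\qquad\text{for all }i .
$$
Let $X$ be the matrix with rows $x_i^\top$. The Karush–Kuhn–Tucker conditions give $w^*=X^\top\alpha^*$, where $\mathrm{sign}(\alpha_i^*)(x_i^\top w^*-y_i)\le-\gamma$ whenever $\alpha_i^*\ne0$. This is condition (4) for the smooth convex function
$$
F(\alpha)=\tfrac12\|X^\top\alpha\|_2^2-y^\top\alpha .
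$$
By Theorem 3.1, $\alpha^*$ is an iterate of (3) for some rates $\eta$. Under the map $w=X^\top\alpha$, that recursion becomes
$$
w\leftarrow w-\sum_i\eta_i(x_i^\top w-y_i)x_i,
$$
which is vanilla GD on the weighted loss. So $w^*$ is one of the iterates considered. It satisfies $\|w^*\|_2\le\|u\|_2$, and each of its absolute residuals exceeds that of $u$ by at most $\gamma$. Let $\gamma\to0$. ∎
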